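# Maximum Principle, Dynamic Programming, and the Number of Adjoint Vectors in Deterministic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a free-endpoint problem with Lipschitz, continuously differentiable data, dynamic programming leaves at most one initial value for the adjoint function at almost every initial state. We ask how many values the maximum principle alone admits. Consider the problems in which the control enters the dynamics and the running cost additively, and in which the state derivatives of these data have a given concave modulus of continuity $\omega$. The admitted values form a null set at almost every initial state, for all such problems, if and only if $\int_0^1dr/\sqrt{r\omega(r)}=\infty$. When the integral converges, they can fill a cube at every initial state. If the terminal gradient also has modulus $\omega$, we obtain a volume estimate whose order is optimal in dimension one. Finally, even for $C^\infty$ data, the admitted values can have full Hausdorff dimension on an open set of initial states.

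**Key Words.** Optimal control, maximum principle, dynamic programming, adjoint function, superdifferential, Osgood condition.

## 1. Introduction

For $(s,y)\in[0,1)\times R^d$, consider the problem

$$\text{minimize } J(s,y;u)=\int_s^1L(t,x(t),u(t))\,dt+h(x(1)),\tag{1a}$$

$$\text{subject to } \dot x=f(t,x,u)\ \text{ a.e.},\qquad x(s)=y,\tag{1b}$$

over measurable controls with values in a nonempty set $\Gamma\subset R^m$. Write $V(s,y)$ for the infimum, and put $H(t,x,u,p)=-(p,f(t,x,u))-L(t,x,u)$. An absolutely continuous arc $(x,\psi)$ is an *extremal* if some control $u$ generating $x$ satisfies, almost everywhere,

$$\dot\psi=-f_x(t,x,u)^T\psi-L_x(t,x,u),\tag{2}$$

$$H(t,x,u,\psi)=\max_{v\in\Gamma}H(t,x,v,\psi).\tag{3}$$

According to the maximum principle (MP), every optimal pair gives an extremal with

$$\psi(1)=h_x(x(1)).\tag{4}$$

Thus the MP confines the initial value of the adjoint function to the section $\Lambda_s(y)=\{p:(y,p)\in\Lambda_s\}$ of the set

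$$\Lambda_s=\{(x(s),\psi(s)):(x,\psi)\text{ is an extremal on }[s,1]\text{ satisfying (4)}\}.$$

Dynamic programming (DP) makes its own prediction. Zhou (Ref. 1) proved that, along an optimal pair,

$$D_x^-V(t,x(t))\subset\{\psi(t)\}\subset D_x^+V(t,x(t)),\qquad s\le t\le1,\tag{5}$$

where $D_x^\mp$ are the subdifferential and superdifferential in the state. His Example 3.1, with $f=xu$, $L=0$, $h=-x$, and $\Gamma=[0,1]$, shows that both inclusions can be strict. In that example every control is optimal from $y=0$, and one finds

$$\Lambda_0(0)=[-e,-1]=D_x^+V(0,0).$$

So the MP admits a whole interval of adjoint vectors. Since $V(s,\cdot)$ is differentiable almost everywhere, (5) shows that *optimal* pairs can do this only on a null set of initial states.

This suggests the following question. **Can the MP admit an interval of adjoint vectors at every initial state, and what regularity of the data prevents it?** The answer measures how much (5) adds to the MP.

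Under the hypotheses of Ref. 1, such intervals do occur (Theorem 3.1). When the control enters additively, we find the exact dividing line in terms of the modulus of continuity of $f_x$ and $L_x$ (Theorems 3.1 and 3.2). The set $\Gamma$ remains arbitrary, so that switchings, singular arcs, and chattering are all allowed. On the good side of the line, $\Lambda_s$ is a null set, but no bound on its Hausdorff dimension is possible (Theorem 3.3).

Other sensitivity relations (Refs. 2–4) concern optimal pairs and do not bound $\Lambda_s$. The flow of extremals has been analyzed near particular switching sets (Refs. 5, 6), and Ref. 5 exhibits fractal families of optimal trajectories.

For vector fields of bounded variation with bounded divergence, Ambrosio (Ref. 7) obtains a unique flow of bounded compression. This does not exclude other solutions, all of which count in $\Lambda_s$. Uniqueness among all solutions, from almost every point, is known for Sobolev fields with exponent above the dimension (Ref. 8) and in a borderline Lorentz class (Ref. 9). It fails for exponents below the dimension (Refs. 9, 10). The fields met here may be discontinuous in $p$ and of unbounded variation in $x$, so these results do not apply to them.

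Our integral condition is the Osgood condition for second-order equations, familiar from the Vlasov–Poisson system (Refs. 11, 12). There the velocity is linear in the momentum; here it is a subgradient of a general convex function. The proof borrows four ideas: stability estimates off a small set (Ref. 13), comparison of one good trajectory with an arbitrary one (Ref. 8), separate scales for two groups of variables (Ref. 14), and coverings by tubes that follow a flow (Ref. 15). The examples use alternating shears and the baker's map, both standard devices.

## 2. Extremals and the Hamiltonian System

The following hypotheses, equivalent to those of Ref. 1, are assumed throughout.

**(A1)** $f$ and $L$ are continuous, and their continuity in $(t,x)$ is uniform over $u\in\Gamma$.

**(A2)** $f(t,\cdot,u)$, $L(t,\cdot,u)$, and $h$ are of class $C^1$.

**(A3)** For some $K>0$, these functions are $K$-Lipschitz in $x$ and bounded by $K(1+|x|)$.

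A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Two further hypotheses are used only where indicated.

**(A4)** $f=f^0(t,x)+f^1(t,u)$ and $L=L^0(t,x)+L^1(t,u)$.

**(A5)** $|f_x(t,x,u)-f_x(t,\tilde x,u)|+|L_x(t,x,u)-L_x(t,\tilde x,u)|\le\omega(|x-\tilde x|)$.

With a modulus we associate

$$\lambda(r)=\sqrt{\omega(r)/r},\qquad \sigma(r)=\sqrt{r\omega(r)},\qquad \Omega(\delta)=1+\int_\delta^1\frac{dr}{\sigma(r)},\quad 0\le\delta\le1.$$

Thus $\sigma=r\lambda=\omega/\lambda$. For $c\ge1$, concavity and monotonicity give

$$c^{-1/2}\lambda(r)\le\lambda(cr)\le\lambda(r),\qquad c^{1/2}\sigma(r)\le\sigma(cr)\le c\,\sigma(r).\tag{6}$$

We write $|W|$ for the Lebesgue measure of a set, $B$ for closed balls, and $\Lambda_s^\delta$ for the set of points at distance less than $\delta$ from $\Lambda_s$.

**Theorem 2.1.** (Ref. 1, Theorem 3.1 and the computation in its proof.) For each control $u$, the function $J(s,\cdot\,;u)$ is differentiable. Its gradient is $\psi(s)$, where $\psi$ solves (2) and (4). If $u$ is optimal, then (5) holds.

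Under (A4), we normalize $f^0(t,0)=0$ and $L^0(t,0)=0$, and set

$$A(t,p)=\sup_{u\in\Gamma}\{-(p,f^1(t,u))-L^1(t,u)\}.$$

This function is continuous, and it is convex and $K$-Lipschitz in $p$. Condition (3) implies $-f^1(t,u)\in\partial A(t,\psi)$, where $\partial$ is the convex subdifferential in $p$. Hence every extremal is a solution $z=(x,p)$ of

$$\dot x\in f^0(t,x)-\partial A(t,p),\qquad \dot p=-f^0_x(t,x)^Tp-L^0_x(t,x).\tag{7}$$

**Lemma 2.1.** Assume (A4) and (A5), and let $R>0$. The set $\mathcal S$ of solutions of (7) on $[0,1]$ with $|z(0)|\le R$ is compact in the uniform norm. It carries a finite Borel measure $\Pi$ such that, for all Borel $W\subset R^{2d}$ and all $t$,

$$\Pi\{z:z(0)\in W\}=|W\cap B_R|,\qquad \Pi\{z:z(t)\in W\}\le|W|.\tag{8}$$

**Proof.** By (A1) and (A5), $f^0_x$ and $L^0_x$ are jointly continuous. The right side of (7) is therefore upper semicontinuous, with compact convex values. Moreover,

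$$|\dot x|\le K(1+|x|),\qquad |\dot p|\le K(1+|p|).\tag{9}$$

Compactness follows from the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions (Ref. 16, Section 1.4).

Mollify $f^0,L^0$ in $x$ and $A$ in $p$. Then (7) becomes a divergence-free differential equation, smooth in $z$. Let $\Pi_n$ be the image of Lebesgue measure on $B_R$ under the map assigning to each point its trajectory. These measures satisfy (8) and are supported in a fixed compact set of arcs. Any weak limit $\Pi$ also satisfies (8). Each arc in its support is a uniform limit of mollified trajectories, and so solves (7) by the same convergence theorem. □

**Lemma 2.2.** Let $g$ be convex on $R^d$, and let $\Delta g$ be its Laplacian, a nonnegative measure. Then

$$\operatorname{diam}\partial g(B(p,\eta))\le c_d\,\eta^{1-d}\,\Delta g(B(p,4\eta)).$$

**Proof.** Take $p=0$ and subtract a supporting affine function, so that $g\ge0=g(0)$. Subgradients on $B_\eta$ have norm at most $\eta^{-1}\max_{B_{2\eta}}g$. By Jensen's inequality, this maximum is at most $3^d$ times the mean of $g$ over $B_{3\eta}$.

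The mean $\bar g(\varrho)$ over the sphere of radius $\varrho$ is convex and nondecreasing in $\varrho$, and vanishes at $0$. For almost every $\varrho\in(3\eta,4\eta)$, the mean over $B_{3\eta}$ is therefore at most

$$\bar g(\varrho)\le\varrho\,\bar g'(\varrho)=\varrho^{2-d}\Delta g(B_\varrho)/\operatorname{area}(\partial B_1).$$

The last equality is the divergence theorem. □

## 3. Main Results

We first record what the argument of DP gives. Local minimizers are understood with respect to convergence in measure of controls.

**Proposition 3.1.** Fix $s$. For almost every $y$, all optimal controls have $\psi(s)=V_x(s,y)$, and the local minimizers of $J(s,y;\cdot)$ have at most countably many values of $\psi(s)$.

**Proof.** The space of controls is separable and metrizable. Let $\{\mathcal U_n\}$ be a countable base of nonempty open sets that includes the whole space, and put

$$V_n(y)=\inf\{J(s,y;u):u\in\mathcal U_n\}.$$

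By (A3), each $V_n$ is Lipschitz. Hence all of them are differentiable outside one null set. If $u$ is a local minimizer at a point $y$ outside that set, then $J(s,\cdot\,;u)$ touches some $V_n$ from above at $y$. Theorem 2.1 gives $\psi(s)=\nabla V_n(y)$. For an optimal control, we may take $V_n=V(s,\cdot)$. □

The MP alone can admit far more.

**Theorem 3.1.** Let $\omega$ be a modulus.

(i) If $\Omega(0)<\infty$, then for every $d$ there are a problem satisfying (A1)–(A5) and a number $a>0$ such that $\Lambda_0(y)\supset[-a,a]^d$ for every $y\in R^d$.

(ii) Whether or not $\Omega(0)$ is finite, there is $c>0$ with the following property. For each $\delta\in(0,1]$, some problem with $d=1$ and $h=0$ satisfies (A1)–(A5) with $K=1$, and

$$\Lambda_0^\delta\supset R\times[-c\,\Omega(\delta)^{-2},\,c\,\Omega(\delta)^{-2}].$$

**Proof.** *Step 1: The data.* Let $d=1$, $\Gamma=[-1,1]$, and $h=0$. Choose $r_0\le1/25$ with $\omega(r_0)\le1$, and put

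$$\kappa=\sigma(r_0),\qquad r_k=25^{-k}r_0,\qquad a_k=\kappa\,\sigma(r_k),\qquad \beta_k=18r_k/a_k.$$

Then $a_0=\kappa^2$, and (6) gives $a_{k+1}\le a_k/5$.

For an integer $n\ge0$, lay out consecutive time slots from $t=0$ in the order

$$\text{kick }n,\ \ \text{drift }n,\ \ \text{kick }n-1,\ \dots,\ \text{drift }1,\ \ \text{kick }0.$$

Kick $k$ has length $4\pi\kappa/\lambda(r_k)$, and drift $k$ has length $72\kappa/\lambda(r_k)$. The slots fit into $[0,1]$ provided that

$$85\,\kappa S_n\le1,\qquad\text{where } S_n=\sum_{k=0}^n1/\lambda(r_k).\tag{10}$$

On each slot, let $b(t)$ be the tent function with integral $1$ that vanishes at the endpoints. Define

$$f=0,\qquad L=b(t)\,\frac{a_kr_k}{2\pi}\cos\frac{2\pi x}{r_k}\qquad\text{on kick }k,$$

$$f=2a_0\beta_k\,b(t)\,u,\qquad L=2a_0^2\beta_k\,b(t)\,u^2\qquad\text{on drift }k,$$

and let $f=L=0$ afterwards. The chosen lengths give $|f|,|L|,|L_x|\le1$. On kick $k$, we have $a_kb\le\omega(r_k)/2\pi$, so that

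$$|L_x(t,x,u)-L_x(t,\tilde x,u)|\le\omega(r_k)\min\{1,|x-\tilde x|/r_k\}\le\omega(|x-\tilde x|).$$

Thus (A1)–(A5) hold with $K=1$.

As long as $|p|\le2a_0$, the control $u=-p/(2a_0)$ satisfies (3). Along the resulting extremals, kick $k$ and drift $k$ act respectively by

$$(x,p)\mapsto(x,\ p+a_k\sin(2\pi x/r_k)),\qquad (x,p)\mapsto(x-\beta_kp,\ p).$$

*Step 2: Shooting.* Fix $y\in R$ and $|p_0|\le3a_0/4$. Follow the segment $[y,y+r_n]\times\{p_0\}$ through the slots. Just before kick $k$, all its points satisfy

$$|p-p_0|\le\sum_{j>k}a_j\le a_k/4.$$

Likewise $|p|\le3a_0/4+5a_0/4=2a_0$ at all times.

We claim that, just before kick $k$, the $x$-coordinates cover an interval of length $r_k$. This is true for $k=n$. If it is true for $k$, there are two points whose $x$-coordinates differ by at most $r_k$ and at which the sine equals $1$ and $-1$. After the kick, their $p$-coordinates satisfy

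$$p^+\ge p_0+3a_k/4,\qquad p^-\le p_0-3a_k/4.\tag{11}$$

For $k\ge1$, the following drift separates their $x$-coordinates by at least

$$\tfrac32\beta_ka_k-r_k=26r_k>r_{k-1}.$$

The image of the segment is connected, so the claim holds for $k-1$.

For $k=0$, (11) gives $p^-\le0\le p^+$. Hence some point of the segment arrives at $p=0$, which is condition (4). Consequently, $(y,p_0)$ lies within distance $r_n$ of $\Lambda_0$.

*Step 3: Proof of (ii).* Choose $r_0$ so that $\kappa=c_0/\Omega(\delta)$, and let $n$ be the first index with $r_n<\delta$. Since

$$1/\lambda(r_k)\le\int_{r_k}^{25r_k}dr/\sigma(r),$$

we have $S_n\le\Omega(\delta)+1/\lambda(1)$. Therefore (10) and the restrictions on $r_0$ hold if $c_0$ is small enough, depending only on $\omega$. Take $c=3c_0^2/4$.

*Step 4: Proof of (i).* Now $S_\infty\le\Omega(0)$. Choose $r_0$ so small that $85\kappa S_\infty<1$, and use infinitely many slots accumulating at $t=0$. Lengthen the drifts by factors tending to infinity, keeping the total length at most $1$. Then $f$, $L$, and $L_x$ tend to zero uniformly as $t\downarrow0$, so (A1)–(A5) still hold.

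For each $n$, Step 2 gives an extremal that satisfies (4) and starts, at the beginning of kick $n$, within $r_n$ of $(y,p_0)$. These arcs are uniformly Lipschitz, satisfy $|p|\le2a_0$, and solve one differential equation with continuous right side. A subsequence converges to an extremal on $[0,1]$ that starts at $(y,p_0)$ and satisfies (4). Thus $\Lambda_0(y)\supset[-3a_0/4,3a_0/4]$.

For general $d$, take $d$ independent copies of the problem built for $\omega/\sqrt d$, and add their costs. □

The next theorem shows that these constructions are as bad as possible.

**Theorem 3.2.** Assume (A1)–(A5), and fix $s\in[0,1)$.

(i) Suppose that $\Omega(0)=\infty$. Then at most one extremal starts at time $s$ from almost every $(y,p)\in R^{2d}$, and $|\Lambda_s|=0$. In particular, $\Lambda_s(y)$ is a null subset of $R^d$ for almost every $y$.

(ii) Suppose that $h_x$ also has modulus $\omega$. For every $R_0>0$ there is $C=C(d,K,\omega,R_0)$ such that

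$$|\Lambda_s^\delta\cap\{|y|\le R_0\}|\le C\,\Omega(\delta)^{-2},\qquad0<\delta\le1.\tag{12}$$

The proof needs some preparation. An affine change of time reduces it to $s=0$. Fix $R$, let $\mathcal S$ and $\Pi$ be as in Lemma 2.1, and let $R'$ bound all arcs of $\mathcal S$. Replace $\omega(r)$ by

$$4(1+R')\omega(r)+(4K+1)^2r.$$

This changes $\Omega$ only by a bounded factor. After the replacement, $\lambda\ge4K+1$, and any two arcs $z=(x,p)$ and $\tilde z=(\tilde x,\tilde p)$ in $\mathcal S$ satisfy

$$|\dot{\tilde p}-\dot p|\le K|\tilde p-p|+\tfrac14\omega(|\tilde x-x|).\tag{13}$$

Let $\tau(r)$ be the largest power of $2$ not exceeding $1/\lambda(r)$. By (6), $\tau$ is nondecreasing and $\tau(4r)\le2\tau(r)$.

**Definition 3.1.** Let $j\ge0$ be an integer. A *$j$-cell* is a pair $(I,r)$, where $r$ is an integer power of $2$ and $I\subset[0,1)$ is a half-open dyadic interval of length $2^{-j}\tau(r)$. Its *width* is $\eta=2^{-j}\sigma(r)$. The cell is *heavy* for $z\in\mathcal S$ if

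$$\int_I\operatorname{diam}\partial A\big(t,B(p(t),\eta)\big)\,dt>r/4.$$

The integrand is at most $2K$, so heavy cells have $r<8K$. Every $j$-cell satisfies

$$K|I|\le1/4,\qquad |I|\,\omega(r)\le\eta,\qquad |I|\,\eta\le4^{-j}r.\tag{14}$$

**Lemma 3.1.** Let $z,\tilde z\in\mathcal S$, and let $(I,r)$ be a $j$-cell that is not heavy for $z$. If $|\tilde x-x|\le r/4$ and $|\tilde p-p|\le\eta/4$ at some $t_0\in I$, then

$$|\tilde x-x|\le r,\qquad|\tilde p-p|\le\eta\qquad\text{on }\bar I.\tag{15}$$

**Proof.** Consider a subinterval containing $t_0$ on which (15) holds. There (7), (13), and (14) give

$$|\tilde x-x|\le r/4+K|I|r+r/4\le3r/4,$$

$$|\tilde p-p|\le\eta/4+K|I|\eta+|I|\omega(r)/4\le3\eta/4.$$

By continuity, the largest such subinterval is $\bar I$. □

**Lemma 3.2.** For each $j\ge0$ there is a Borel set $E_j\subset[0,1]\times R^{2d}$, with $|E_j|\le C4^{-j}$, that has the following property. Whenever a $j$-cell $(I,r)$ is heavy for $z\in\mathcal S$, we have $(t,z(t))\in E_j$ for all $t\in I$. The constant $C$ depends only on $d,K,\omega,R$.

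**Proof.** Fix $j$. Call a heavy triple $(z,I,r)$ *maximal* if no $j$-cell $(I',r')$ with $r'>r$ and $I'\supset I$ is heavy for $z$. Heavy radii are bounded, so the interval of any heavy triple lies in that of a maximal triple with the same arc. It therefore suffices to treat maximal triples.

To each of them attach the tube

$$T=\{(t,\xi,q):t\in I,\ |\xi-x(t)|\le r,\ |q-p(t)|\le4\eta\}.$$

All these tubes lie in one bounded set. Let $\mu_t$ be the Laplacian of $A(t,\cdot)$, and put $\mu=dt\,d\xi\,\mu_t(dq)$. Since $A$ is $K$-Lipschitz, the $\mu$-measure of that bounded set is at most a constant of the stated kind.

Lemma 2.2 and heaviness give $\mu(T)\ge c\,r^{d+1}\eta^{d-1}$, with $c>0$ depending on $d$. Also, $|T|$ is a constant multiple of $|I|r^d\eta^d$. By (14),

$$|T|\le C4^{-j}\mu(T).\tag{16}$$

Go through the possible radii in decreasing order. At each radius, select a maximal family of tubes that are disjoint from one another and from those already selected. Each such family is finite.

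The tube of any maximal triple $(\tilde z,\tilde I,\tilde r)$ then meets the tube of a selected triple $(z,I,r)$ with $r\ge\tilde r$. The intervals are dyadic and $\tau$ is nondecreasing, so $\tilde I\subset I$. At some time in $\tilde I$, we have

$$|\tilde x-x|\le2r,\qquad|\tilde p-p|\le8\eta.$$

Let $(I^*,r^*)$ be the $j$-cell with $r^*=2^{10}r$ and $I^*\supset I$. By (6), its width satisfies $32\eta\le\eta^*\le2^{10}\eta$. By maximality, it is not heavy for $z$. Lemma 3.1 shows that the graph of $\tilde z$ over $\tilde I$ lies in

$$T^*=\{(t,\xi,q):t\in I,\ |\xi-x(t)|\le r^*,\ |q-p(t)|\le\eta^*\}.$$

Let $E_j$ be the union of the sets $T^*$ over the selected triples. We have $|T^*|\le2^{20d}|T|$, and the selected tubes are disjoint. Summing (16) gives the bound on $|E_j|$. □

For an integer $\nu\ge0$, we measure the separation of $z,\tilde z\in\mathcal S$ by the continuous nondecreasing function

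$$\rho(t)=\max_{0\le t'\le t}\max\big\{|\tilde x(t')-x(t')|,\ \sigma^{-1}\big(2^\nu|\tilde p(t')-p(t')|\big)\big\}.$$

**Proposition 3.2.** For each $\nu\ge0$ there is a Borel set $\mathcal G_\nu\subset\mathcal S$, with $\Pi(\mathcal S\setminus\mathcal G_\nu)\le C4^{-\nu}$, such that

$$\int_{\rho(0)}^{\rho(1)}\frac{dr}{\sigma(r)}\le40\cdot2^\nu\qquad\text{for all }z\in\mathcal G_\nu\text{ and all }\tilde z\in\mathcal S.\tag{17}$$

**Proof.** Put $\theta_j(z)=|\{t:(t,z(t))\in E_j\}|$. By (8) and Lemma 3.2, $\int\theta_j\,d\Pi\le C4^{-j}$. Hence the function

$$F(z)=3\sum_{l\ge1}(4l+10)\,2^l\,\theta_{\nu+l-1}(z)$$

has integral at most $C4^{-\nu}$. Take $\mathcal G_\nu=\{F\le10\}$. Markov's inequality gives the stated bound on its complement.

It remains to prove that, for every $t_0<1$ with $\rho(t_0)>0$,

$$\int_{\rho(t_0)}^{\rho(1)}\frac{dr}{\sigma(r)}\le2^\nu\,(30+F(z)).\tag{18}$$

This implies (17). If $\rho(0)=0<\rho(1)$, one lets $\rho(t_0)$ decrease to zero.

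We construct times $t_0<t_1<\cdots$. Given $t_i<1$, let $\bar r_i$ be the power of $2$ in $[\rho(t_i),2\rho(t_i))$. For $l\ge0$, consider the $(\nu+l)$-cell of radius $4^{l+2}\bar r_i$ whose interval contains $t_i$. These cells have three properties.

- By (6), each satisfies the closeness hypothesis of Lemma 3.1 at $t_i$.
- Their intervals form a nonincreasing sequence, because $\tau(4r)\le2\tau(r)$.
- They are not heavy once the radius reaches $8K$.

Let $l_i$ be the first $l$ for which the cell is not heavy for $z$. Denote that cell by $(I_i,r_i)$, and let $t_{i+1}$ be the right endpoint of $I_i$. Since $\bar r_i\ge\bar r_0$, the numbers $l_i$ are bounded and the dyadic lengths $|I_i|$ are bounded below. So the construction reaches $t=1$ in finitely many steps.

Lemma 3.1 gives $\rho(t_{i+1})\le r_i\le2^{2l_i+5}\rho(t_i)$. As $\lambda$ is nonincreasing and $1/\lambda\le2\tau$, it follows that

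$$\int_{\rho(t_i)}^{\rho(t_{i+1})}\frac{dr}{r\lambda(r)}\le\frac{2l_i+5}{\lambda(r_i)}\le(4l_i+10)\,2^{\nu+l_i}\,|I_i|.\tag{19}$$

Fix $l$, and let $Y_l$ be the union of the intervals $I_i$ with $l_i=l$. In their natural order, these intervals have nondecreasing lengths and strictly increasing right endpoints. Any one that is not the first of its length is therefore disjoint from all earlier ones. Those that are first of their length have distinct dyadic lengths, with sum at most twice the largest. Thus

$$\sum_{i:\,l_i=l}|I_i|\le3|Y_l|.$$

Clearly $|Y_0|\le1$. If $l_i=l\ge1$, then $I_i$ lies in the interval of a heavy $(\nu+l-1)$-cell. Lemma 3.2 therefore gives $|Y_l|\le\theta_{\nu+l-1}(z)$. Summing (19) proves (18). □

**Proof of Theorem 3.2.** (i) The set $\mathcal G=\bigcup_\nu\mathcal G_\nu$ has full $\Pi$-measure. Let $z\in\mathcal G$ and $\tilde z(0)=z(0)$. Then $\rho(0)=0$. Since $\Omega(0)=\infty$, (17) forces $\rho(1)=0$, that is, $\tilde z=z$.

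The points of $B_R$ from which two solutions of (7) start form a countable union of compact sets. No arc of $\mathcal G$ starts in this union, so it is null by (8).

The initial points of the arcs of $\mathcal S$ that end on the graph of $h_x$ form a compact set $W\supset\Lambda_0\cap B_R$. An arc of $\mathcal G$ that starts in $W$ must itself end on that graph, which is null. By (8), $|W|=0$. Now let $R\to\infty$ and apply Fubini's theorem.

(ii) By (4) and (9), $|p|\le M:=e^K(1+K)$ on $\Lambda_0$. Take $R=R_0+M+2$, and put $W=\Lambda_0^\delta\cap\{|y|\le R_0\}\subset B_R$. If $\Omega(\delta)\le43$, the bound $|W|\le|B_R|$ suffices. Otherwise, let $\nu\ge0$ be the largest integer with $43\cdot2^\nu<\Omega(\delta)$, and define $r_*\le1$ by $\omega(r_*)=4^{-\nu}$.

Let $z\in\mathcal G_\nu$ start in $W$. Choose an extremal $\tilde z\in\mathcal S$ satisfying (4) with $|\tilde z(0)-z(0)|<\delta$. Since $\sigma(r)\ge r$, we have $\rho(0)\le2^\nu\delta$.

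Suppose that $\rho(1)>r_*$. Then the intervals $[\delta,2^\nu\delta]$, $[\rho(0),\rho(1)]$, and $[r_*,1]$ cover $[\delta,1]$. On the last of them, $\sigma(r)\ge2^{-\nu}\sqrt r$. Using (17), we get

$$\Omega(\delta)\le1+\nu+40\cdot2^\nu+2\cdot2^\nu\le43\cdot2^\nu,$$

a contradiction. Hence $\rho(1)\le r_*$. Since $\sigma\le\omega$, this yields

$$|p(1)-h_x(x(1))|\le2^{-\nu}\sigma(r_*)+\omega(r_*)\le2\cdot4^{-\nu}.$$

By (8), the arcs with this property have $\Pi$-measure at most $C4^{-\nu d}$. Therefore

$$|W|\le\Pi(\mathcal S\setminus\mathcal G_\nu)+C4^{-\nu d}\le C'4^{-\nu}.$$

Finally, $\Omega(\delta)\le86\cdot2^\nu$, which gives (12). □

**Remark 3.1.** Theorems 3.1(i) and 3.2(i) combine into an equivalence: $\Lambda_0$ is null for every problem satisfying (A1)–(A5) if and only if $\Omega(0)=\infty$. For $\omega(r)=r\log^\gamma(1/r)$ near zero, with $\gamma\ge0$, this means $\gamma\le2$. No Hölder modulus with exponent below one is sufficient.

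**Remark 3.2.** If $f_x$, $L_x$, and $h_x$ are Lipschitz, the right side of (12) has order $1/\log^2(1/\delta)$. For $d=1$ and $K=1$, Theorem 3.1(ii) shows that the order in (12) is optimal over the class of problems, for every modulus.

When $\sup_uH$ and $h$ are of class $C^2$, Sard's theorem applied to the shooting map shows that $\Lambda_s(y)$ is finite for almost every $y$. One might hope that smoothness of $f$, $L$, and $h$ gives at least a bound on its dimension. It does not.

**Theorem 3.3.** For every $d$ there is a problem satisfying (A1)–(A4), with $\Gamma=[-1,1]^d$, $h=0$, and $f,L$ of class $C^\infty$ with bounded derivatives of every order, such that $\Lambda_0(y)$ has Hausdorff dimension $d$ for every $y\in[0,1]^d$.

**Proof.** We treat $d=1$. Independent copies give the general case, since the dimension of a product is at least the sum of the dimensions (Ref. 17).

*Step 1: A baker's map.* Consider finite words in the drift $D(x,p)=(x-p,p)$ and the kicks $U_\beta(x,p)=(x,p+\beta(x))$, with $\beta$ smooth. For $\beta(x)=x$, the word $U_\beta DU_\beta$ is the quarter turn $(x,p)\mapsto(-p,x)$, whose inverse is its cube. Hence every smooth shear $(x,p)\mapsto(x+\alpha(p),p)$ is a word, and so is every linear map of determinant one.

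For $N\ge2$ and $0\le j<N$, put $Q_j=[j/N,\ j/N+1/(8N)]$. For $\gamma\in\{1/2,1\}$, fix a word $g_{N,\gamma}$ that performs three maps in succession:

- a shear in $x$, with $\alpha=2j$ on $Q_j$;
- a kick, with $\beta=-j/N$ on $[2j,2j+1]$;
- the linear map $(x,p)\mapsto(\gamma x/(2N),\ 2Np/\gamma)$.

This word sends $[0,1]\times Q_j$ into $[0,\gamma]\times[0,1/(4\gamma)]$. When the image rectangle is rescaled to the unit square, the new second coordinate is $8N(p-j/N)$.

Choose $\varrho_N$ so that, for both words, all intermediate images of the unit square lie in $[-\varrho_N,\varrho_N]^2$. For each kick in these words, choose $\phi\in C_c^\infty(R)$ with $\phi'=\beta$ on $[-\varrho_N,\varrho_N]$.

*Step 2: The data.* Let $\gamma_k=1/2$ if $k$ is a perfect square, and $\gamma_k=1$ otherwise. Define

$$\epsilon_1=\eta_1=1,\qquad\epsilon_{k+1}=\gamma_k\epsilon_k,\qquad\eta_{k+1}=\eta_k/(4\gamma_k).$$

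Then $\epsilon_k=2^{-\lfloor\sqrt{k-1}\rfloor}$, $\epsilon_k\eta_k=4^{1-k}$, and $\eta_k\le\epsilon_k$.

Let $N_k\ge2$ be integers to be chosen. Divide $[1-1/k,\,1-1/(k+1)]$ into equal slots, one for each letter of $g_{N_k,\gamma_k}$. On each slot, let $b$ be a rescaled copy of a fixed nonnegative smooth bump, supported inside the slot and with integral $1$. With $\varrho=\varrho_{N_k}$, set

$$f=0,\qquad L=-b(t)\,\epsilon_k\eta_k\,\phi(x/\epsilon_k)\qquad\text{on a kick},$$

$$f=b(t)\,\epsilon_k\varrho\,u,\qquad L=\tfrac12b(t)\,\epsilon_k\eta_k\varrho^2u^2\qquad\text{on a drift}.$$

While $|p|\le\eta_k\varrho$, the control $u=-p/(\eta_k\varrho)$ satisfies (3). In the coordinates $(x/\epsilon_k,\,p/\eta_k)$, the extremals starting in the unit square therefore carry out the word $g_{N_k,\gamma_k}$.

During stage $k$, the derivatives of $f$ and $L$ up to order $n$ are bounded by

$$C(n,N_k)\,k^{2n+2}\,(\epsilon_k+4^{1-k}\epsilon_k^{-n}).$$

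Let $N_k\to\infty$ so slowly that $N_k\le k+1$ and, for each fixed $n$, both $C(n,N_k)\le k$ and $\varrho_{N_k}\le k$ for large $k$. Then all derivatives tend to zero uniformly as $t\uparrow1$. The data thus extend smoothly to $t=1$ and satisfy (A1)–(A4).

*Step 3: The admitted vectors.* Let $Z$ be the Cantor set of those $p\in[0,1]$ whose successive rescaled second coordinates belong, at each stage $k$, to one of the intervals $Q_j$ for $N=N_k$. The extremal starting from any point of $[0,1]\times Z$ stays within $2\varrho_{N_k}\epsilon_k$ of the origin during stage $k$. It converges to $(0,0)$, and so satisfies (4). Hence $Z\subset\Lambda_0(y)$ for every $y\in[0,1]$.

At level $k$, the set $Z$ is covered by $N_1\cdots N_k$ intervals of length $\delta_k=\prod_{i\le k}(8N_i)^{-1}$, separated by gaps longer than $\delta_k$. Give each of them mass $8^k\delta_k$. An interval of length $\ell\in[\delta_k,\delta_{k-1})$ meets at most one interval of level $k-1$, so its mass is at most

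$$8^{k-1}\delta_{k-1}\le8^kN_k\,\ell.$$

Since $N_k\to\infty$ and $N_k\le k+1$, we have $\log(8^kN_k)=o(\log(1/\delta_{k-1}))$. The mass is therefore at most $C_\varepsilon\ell^{1-\varepsilon}$ for every $\varepsilon>0$. The mass distribution principle (Ref. 17) gives $\dim_HZ=1$. □

**Remark 3.3.** Proposition 3.1 applies to the problems of Theorems 3.1(i) and 3.3. At almost every initial state, the inclusion $\psi(0)\in D_x^+V(0,y)$ rejects all but at most one of the vectors admitted by the MP. All but countably many of those vectors belong to no local minimizer.

## 4. Conclusions

Under (A1)–(A3), the relation (5) between the MP and the DP carries much information that the MP lacks. It leaves at most one adjoint vector at almost every initial state, whereas the MP may leave a cube at every initial state. For additive controls, the second-order Osgood condition is exactly what reduces the admitted vectors to a null set. Even then, their dimension may be full.

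Theorem 3.2 relies on (A4), which keeps the control out of the adjoint equation and so gives (13). We have not proved that the same condition suffices when $f_x$ or $L_x$ depends on the control, as $f_x$ does in Zhou's example. The order of (12) has been shown to be optimal only for $d=1$, and our examples have time-dependent data.
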